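\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The sharp time regularity of law processes\\ in Hilbert spaces of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

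\begin{abstract}
We ask how regular the curve $M(t)=\Law(X(t))$ is for the Hilbert norm $\|\mu\|_w^2=\int|\hat\mu(y)|^2w(|y|)dy$. Here $X$ is a semimartingale in $\R^d$ with integrable initial value, a finite variation part of integrable variation, and a martingale part with volatility in $L^2(0,T;L^q(\Omega))$, $2\le q\le\infty$. Memory, singular controls, jumps and degenerate noise are allowed. Our results are as follows:
\begin{itemize}
\item For all $d$, $q$ and $1\le p<\infty$ we find all nonincreasing weights $w$ for which every such curve has finite $p$-variation. For the weight $(1+|y|)^{-2}$ on $\R$ of Agram, Bachouch, \O ksendal and Proske, the best exponent is $p=2$.
\item For $q>2$, every such curve has finite length in $H^{-\alpha}(\R^d)$ if and only if $\alpha\ge\frac{d+3}{2}+\frac{1}{2(q-1)}$. For bounded volatility this is half a derivative better than the condition $\alpha>\frac d2+2$ given by It\^o's formula.
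\item For $q>2$ and Brownian noise, we obtain a chain rule along $M$ for all $C^1$ functionals on the critical space, without ellipticity.
\end{itemize}
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a filtered probability space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions. Agram, Bachouch, \O ksendal and Proske \cite{ABOP} study the singularly controlled equation
\begin{equation}\label{state}
dX(t)=b(t)dt+\sigma(t)dB(t)+\lambda(t)d\xi(t),
\end{equation}
where $B$ is a Brownian motion, $\xi$ is nondecreasing, and $b,\sigma$ depend on $\omega$, on $\xi(t)$, and on the recent past of both $X$ and its \emph{law process} $M(t)=\Law(X(t))$. They treat $M$ as a second state variable, with values in the Hilbert space with norm
\begin{equation}\label{abopnorm}
\|\mu\|^2=\int_\R|\hat\mu(y)|^2(1+|y|)^{-2}dy .
\end{equation}
We take up three questions about the curve $M$.

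\begin{itemize}
\item \emph{Topic 1: The roughness of the law process in the norm \eqref{abopnorm}.}
\end{itemize}

The maximum principle of \cite{ABOP} uses the derivative $M'(t)$. Its existence \cite[Lemmas 2.3--2.4]{ABOP} is quoted from Agram \& \O ksendal \cite{AO}, where the weight is Gaussian and there is no singular control. It does not carry over to \eqref{abopnorm}. For $X(t)=t$ one has $\|M(t+h)-M(t)\|^2\sim2\pi h$, and for $X=B$ one has $\|M(h)-M(0)\|\asymp h^{1/4}$. So H\"older estimates give at best finite $4$-variation.

We show that, under natural integrability conditions, $M$ always has finite $2$-variation, whatever the control and the memory. The exponent $2$ cannot be lowered, even for driftless diffusions with continuous volatility arbitrarily close to $1$.

\begin{itemize}
\item \emph{Topic 2: The choice of the weight.}
\end{itemize}

Let $w$ be a nonincreasing weight and put $\|\mu\|_w^2=\int_{\R^d}|\hat\mu(y)|^2w(|y|)dy$. A heavier weight admits more differentiable functionals of the law, but makes the curve $M$ rougher. For $2\le q\le\infty$, let $\X_q$ be the class of $\R^d$-valued processes $X=X(0)+A+N$, where $X(0)$ is integrable, $A$ has integrable variation, and $N$ is a martingale with volatility in $L^2(0,T;L^q(\Omega))$. Precise definitions are in Section 2.

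\begin{problem}\label{prob}
Given $1\le p<\infty$, for which weights $w$ does the law process of every $X\in\X_q$ have finite $p$-variation for $\|\cdot\|_w$?
\end{problem}

We solve this completely in Theorem \ref{main}. Let $q'=q/(q-1)$, with $\infty'=1$. Unless $(p,q)=(1,2)$, the answer is
\begin{equation}\label{kappa}
w(R)=O(R^{-d-\kappa(p,q)})\ \text{ as }R\to\infty,\qquad \kappa(p,q):=\frac2p+q'\Big(\frac2p-1\Big)^{+}.
\end{equation}
For $(p,q)=(1,2)$ it is $\int|y|^4w(|y|)dy<\infty$. Thus, up to a constant, the weight in \eqref{abopnorm} is the heaviest one that gives finite $2$-variation. For $p=1$ we find that all law processes have finite length in $H^{-\alpha}(\R^d)$ exactly in the following ranges:
\[
\begin{array}{c|c|c}
q=2 & 2<q<\infty & q=\infty\\ \hline
\rule{0pt}{16pt}\alpha>\frac d2+2 & \alpha\ge\frac{d+3}{2}+\frac1{2(q-1)} & \alpha\ge\frac{d+3}{2}
\end{array}
\]

The usual argument, as in \cite[Lemma 5]{AO}, applies It\^o's formula to $e^{-iy\cdot x}$ for each $y$ separately. It needs $\int|y|^4w(|y|)dy<\infty$, that is, $\alpha>d/2+2$. Indices in this range are also the ones used in mean-field control by, e.g., Soner \& Yan \cite{SY} and Daudin \textit{et al} \cite{DDJ}.

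The closest result we know below this range is Krylov's estimate \cite[Chapter 2]{K}. It essentially yields finite length in $H^{-2}(\R)$ for continuous one-dimensional martingales with bounded volatility. It carries a power of $\det(\sigma\sigma^\top)$ as a factor, so by itself it gives nothing for noise of deficient rank or for jumps. We replace it by an inequality for a single martingale step (Lemma \ref{onestep}). To our knowledge, the thresholds \eqref{kappa} and their optimality are new.

\begin{itemize}
\item \emph{Topic 3: Calculus along the law process.}
\end{itemize}

The It\^o formulas for flows of semimartingale laws of Guo \textit{et al} \cite{GPW} and Talbi \textit{et al} \cite{TTZ} ask the linear derivative of the functional to be $C^2$ in space. Cavallazzi \cite{C} allows second derivatives in a Lebesgue space, for uniformly elliptic It\^o processes with bounded coefficients. For $q>2$ and Brownian noise, we prove a chain rule for every $C^1$ functional on $H^{-(d+2+q')/2}$. The linear derivative of such a functional need not be $C^2$, the noise may degenerate, and singular controls are allowed.

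\bigskip
\noindent In Section 2, we fix the spaces of measures and of processes.

\medskip
\noindent In Section 3, we bound the $2$-variation of the law process.

\medskip
\noindent In Section 4, we prove the one-step inequality and use it to bound the length.

\medskip
\noindent In Section 5, we solve Problem \ref{prob}, proving sufficiency first and then necessity.

\medskip
\noindent In Section 6, we return to the equations of \cite{ABOP} and prove the chain rule.

\section{Hilbert spaces of measures}

We use the construction of \cite{AO}, \cite{ABOP} with a general weight. Only deterministic measures are needed.

\begin{definition}\mbox{}
\begin{itemize}
\item A \emph{weight} is a nonincreasing function $w:[0,\infty)\to(0,\infty)$ with $\int_{\R^d}w(|y|)dy<\infty$. For a finite signed measure $\mu$ on $\R^d$ we put
\[
\hat\mu(y)=\int_{\R^d} e^{-iy\cdot x}\mu(dx),\qquad \|\mu\|_w^2=\int_{\R^d}|\hat\mu(y)|^2w(|y|)dy .
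\]
\item If $w(R)=(1+R)^{-d-\kappa}$ with $\kappa>0$, we write $\|\cdot\|_{(\kappa)}$ for this norm and $\M^{(\kappa)}$ for the completion. This is the Sobolev space $H^{-(d+\kappa)/2}(\R^d)$, with an equivalent norm. The norm \eqref{abopnorm} is the case $d=\kappa=1$.
\item The \emph{$p$-variation} of a curve $M$ on an interval is $\sup\sum_i\|M(t_{i+1})-M(t_i)\|_w^p$, the supremum being over all finite partitions. For $p=1$ we call it the \emph{length}.
\end{itemize}
\end{definition}

\begin{example}\label{ex}
Let $d=1$ and $h\downarrow0$.
\begin{enumerate}
\item If $X(t)=t$, the substitution $z=hy$ gives
\[
\|M(t+h)-M(t)\|_{(1)}^2=h\int_\R\frac{2-2\cos z}{(h+|z|)^2}dz\sim2\pi h .
\]
\item If $X=B$, the substitution $z=\sqrt h\,y$ gives
\[
\|M(h)-M(0)\|_{(1)}^2\sim\sqrt h\int_\R(1-e^{-z^2/2})^2z^{-2}dz .
\]
\end{enumerate}
\end{example}

A prime on a random variable or process denotes an independent copy, defined on the second factor of $\Omega\times\Omega$. We shall use three known facts. The first is the Fourier form of the energy distance; see Sz\'ekely \& Rizzo \cite{SR}.

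\begin{lemma}\label{energy}
Let $c_d=\int_{\R^d}(1-\cos y_1)|y|^{-d-1}dy$, so that $c_1=\pi$. If $U,V$ are integrable random vectors with laws $\mu,\nu$, then
\[
\int_{\R^d}|\hat\mu(y)-\hat\nu(y)|^2|y|^{-d-1}dy=c_d\big(2\E|U-V'|-\E|U-U'|-\E|V-V'|\big).
\]
\end{lemma}

The second is the dual Sobolev embedding \cite[Corollary 1.39]{BCD}.

\begin{lemma}\label{sobolev}
For $1<r\le2$ and $g\in L^r(\R)$ we have $\int_\R|\hat g(\eta)|^2|\eta|^{1-2/r}d\eta\le C_r\|g\|_{L^r(\R)}^2$.
\end{lemma}

The third is the superposition principle of Figalli \cite[Theorem 2.6]{F}.

\begin{lemma}\label{super}
Let $\sigma:[0,1]\times\R\to\R$ be bounded and Borel. Let $\rho(t,\cdot)$ be a weakly continuous family of probability densities with $\partial_t\rho=\frac12\partial_{xx}(\sigma^2\rho)$ in the sense of distributions. Then $dY=\sigma(t,Y)dB$ has a weak solution such that $Y(t)$ has density $\rho(t,\cdot)$ for every $t$.
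\end{lemma}

\subsection{Spaces of processes}

For $2\le q\le\infty$, the class $\X_q$ consists of all $\R^d$-valued adapted c\`adl\`ag processes
\[
X(t)=X(0)+A(t)+N(t);\quad 0\le t\le T,
\]
on any filtered probability space satisfying the usual conditions, such that:
\begin{itemize}
\item $\E|X(0)|<\infty$ and $A(0)=N(0)=0$.
\item $A$ is adapted and c\`adl\`ag, and $a(t):=\E\int_{(0,t]}|dA|$ is finite at $t=T$.
\item $N$ is a square integrable martingale whose predictable brackets satisfy $\sum_{i}\langle N_i\rangle(t)=\int_0^t\varsigma(u)^2du$, and
\[
\Sigma(t):=\int_0^t\|\varsigma(u)\|_{L^q(\Omega)}^2du
\]
is finite at $t=T$. We call $\varsigma$ the \emph{volatility}.
\end{itemize}

For a real function $f$ of time we write $f_{s,t}=f(t)-f(s)$. The letters $c,C$ denote positive constants which may change from line to line.

\section{Finite 2-variation of law processes}

The increments of $M$ are best compared with the following clock, which records how far the law has spread:
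\begin{equation}\label{clock}
\Gamma(t):=G(t)+2a(t),\qquad G(t):=\E|X(t)-X'(t)| .
\end{equation}
For fixed $s<t$ we put
\begin{equation}\label{W}
W:=X(s)+N(t)-N(s).
\end{equation}
Then $\E[W|\F_s]=X(s)$ and $\E|X(t)-W|\le a_{s,t}$.

\begin{lemma}\label{clocklemma}
Let $X\in\X_2$. Then $\Gamma$ is nondecreasing, $\Gamma_{0,T}\le2\E|N(T)|+4a(T)$, and
\begin{equation}\label{c1}
0\le\E|W-X'(s)|-G(s)\le\Gamma_{s,t}.
\end{equation}
\end{lemma}

\dproof We apply the conditional Jensen inequality on each factor of $\Omega\times\Omega$ in turn, and then the triangle inequality:
\[
G(s)\le\E|W-X'(s)|\le\E|W-W'|\le G(t)+2a_{s,t}.
\]
This gives \eqref{c1} and the monotonicity. Finally, $G_{0,T}\le2\E|X(T)-X(0)|\le2\E|N(T)|+2a(T)$.
\fproof

\begin{theorem}[Finite 2-variation]\label{twovar}
Let $X\in\X_2$. For all $s<t$,
\begin{equation}\label{two}
\|M(t)-M(s)\|_{(1)}^2\le c_d\,\Gamma_{s,t}.
\end{equation}
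Hence the $2$-variation of $M$ in $\M^{(1)}$ is at most $c_d(2\E|N(T)|+4a(T))$.
\end{theorem}

\dproof As above, $\E|X(t)-X'(s)|\le\E|X(t)-W'|\le G(t)+a_{s,t}$. Therefore
\[
2\E|X(t)-X'(s)|-G(t)-G(s)\le\Gamma_{s,t},
\]
and \eqref{two} follows from Lemma \ref{energy}. Now sum over a partition.
\fproof

For $d=1$ the constant $\pi$ in \eqref{two} is optimal, by the first part of Example \ref{ex}, in which $\Gamma(t)=2t$.

\section{A one-step inequality and finite length}

We describe a martingale step on the line by the change of the potential $x\mapsto\E|U-x|$. This device is classical; see Chacon \cite{Ch}, and Lowther \cite{L} for related arguments for one-dimensional semimartingales. The next lemma bounds the change in Lebesgue norm by its average against the law of $U$, which may be singular.

\begin{lemma}\label{onestep}
Let $2<q\le\infty$ and $r=2/q'\in(1,2]$. Let $U$ be an integrable real random variable, measurable for a $\sigma$-algebra $\mathcal G$. Let $\zeta\in L^2(\Omega)$ satisfy $\E[\zeta|\mathcal G]=0$ and $V:=\E[\zeta^2|\mathcal G]\in L^{q/2}(\Omega)$. Put
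\[
g(x)=\E|U+\zeta-x|-\E|U-x|;\quad x\in\R.
\]
Then $g\ge0$, $g\in L^1(\R)$, $g''=2(\Law(U+\zeta)-\Law(U))$, and
\begin{equation}\label{key}
\int_\R g(x)^rdx\le4\,\|V\|_{L^{q/2}(\Omega)}\big(\E[g(U)]\big)^{r-1}.
\end{equation}
\end{lemma}

\dproof The formula for $g''$ holds because $|x|''=2\delta_0$. Using a regular conditional law of $\zeta$, define the random function
\[
k(z)=\E\big[|\zeta-z|\,\big|\,\mathcal G\big]-|z|=
\begin{cases}
2\E[(\zeta-z)^+|\mathcal G], & z\ge0,\\
2\E[(z-\zeta)^+|\mathcal G], & z\le0.
\end{cases}
\]
It is nonnegative, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $\int_\R k=V$. Moreover $g(x)=\E[k(x-U)]$. So $0\le g\le\E|\zeta|$ and $\int g=\E V$. We have $g\le g_++g_-$, where
\[
g_+(x)=\E[k(x-U)\one_{U\le x}],\qquad g_-(x)=\E[k(x-U)\one_{U\ge x}].
\]

Every finite positive measure $m$ on $\R$, with distribution function $F(u)=m((-\infty,u])$, satisfies
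\begin{equation}\label{quantile}
m(\R)^r\le r\int_\R F(u)^{r-1}m(du).
\end{equation}
Indeed, the integral equals $\int_0^{m(\R)}F(F^{-1}(z))^{r-1}dz$, and $F(F^{-1}(z))\ge z$.

Fix $x$ and take $m(du)=\E[k(x-U)\one_{U\le x}\,;\,U\in du]$, which has mass $g_+(x)$. For $u\le x$, the monotonicity of $k$ on $[0,\infty)$ gives
\[
F(u)=\E[k(x-U)\one_{U\le u}]\le\E[k(u-U)\one_{U\le u}]\le g(u).
\]
Thus \eqref{quantile} yields
\[
g_+(x)^r\le r\,\E\big[k(x-U)\one_{U\le x}\,g(U)^{r-1}\big].
\]
By symmetry the same holds for $g_-$, with $\one_{U\ge x}$. We add the two bounds and integrate in $x$, to get
\[
\int_\R g^r\le2^{r-1}\int_\R(g_+^r+g_-^r)\le r2^{r-1}\,\E\big[Vg(U)^{r-1}\big].
\]
Since $r-1=1-2/q$ and $r2^{r-1}\le4$, H\"older's inequality gives \eqref{key}.
\fproof

To pass to $\R^d$ we average over one-dimensional projections. For $q=\infty$ this turns the index $2$ into $(d+3)/2$. The same index arises, for the same reason, when functions are written as superpositions of ridge functions $(e\cdot x-c)^+$; see Bach \cite{B}.

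\begin{theorem}[Finite length]\label{length}
Let $2<q\le\infty$ and $X\in\X_q$. There is $C=C(d,q)$ such that, for $s<t$ and $W$ as in \eqref{W},
\begin{align}
\|\Law(W)-M(s)\|_{(2+q')}&\le C\,\Sigma_{s,t}^{q'/2}\,\Gamma_{s,t}^{1-q'/2},\label{l1}\\
\|M(t)-M(s)\|_{(2+q')}&\le C\big(\Sigma_{s,t}^{q'/2}\,\Gamma_{s,t}^{1-q'/2}+a_{s,t}\big).\label{l2}
\end{align}
Hence $M$ has finite length in $\M^{(2+q')}$. If $a$ is absolutely continuous, then $M$ is absolutely continuous in $\M^{(2+q')}$.
\end{theorem}

\dproof Put $\nu=\Law(W)-M(s)$. For a unit vector $e$, let $g_e$ be the function of Lemma \ref{onestep} for
\[
\mathcal G=\F_s,\qquad U=e\cdot X(s),\qquad \zeta=e\cdot(N(t)-N(s)).
\]
Then $\hat\nu(\eta e)=-\frac12\eta^2\hat g_e(\eta)$ for $\eta\in\R$. Also $V\le\E[\int_s^t\varsigma^2du|\F_s]$, so $\|V\|_{L^{q/2}(\Omega)}\le\Sigma_{s,t}$ by Minkowski's inequality.

Let $de$ be the uniform probability on the unit sphere. We use polar coordinates, Lemma \ref{sobolev} with $2/r=q'$, and \eqref{key}:
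\begin{align*}
\int_{\R^d}|\hat\nu(y)|^2|y|^{-d-2-q'}dy
&=C\int\!\!\int_\R|\hat g_e(\eta)|^2|\eta|^{1-q'}d\eta\,de
\le C\int\|g_e\|_{L^r(\R)}^2de\\
&\le C\,\Sigma_{s,t}^{q'}\int\big(\E[g_e(e\cdot X(s))]\big)^{2-q'}de .
\end{align*}
Here
\[
\E[g_e(e\cdot X(s))]=\E|e\cdot(W-X'(s))|-\E|e\cdot(X(s)-X'(s))| .
\]
Since $\int|e\cdot x|de=c|x|$, the average of this quantity over $e$ is at most $c\,\Gamma_{s,t}$, by \eqref{c1}. As $0<2-q'\le1$, Jensen's inequality gives \eqref{l1}.

The Fourier transform of $M(t)-\Law(W)$ is bounded by $|y|a_{s,t}$, and $|y|^2(1+|y|)^{-d-2-q'}$ is integrable. This proves \eqref{l2}. For disjoint intervals $(s_i,t_i)$, H\"older's inequality now gives
\[
\sum_i\|M(t_i)-M(s_i)\|_{(2+q')}\le C\Big(\sum_i\Sigma_{s_i,t_i}\Big)^{q'/2}\Gamma_{0,T}^{1-q'/2}+C\sum_ia_{s_i,t_i}.
\]
The last two assertions follow, because $\Sigma$ is absolutely continuous.
\fproof

\section{Characterization of the weights}

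\subsection{Statement of the result}

Recall the exponent $\kappa(p,q)$ from \eqref{kappa}.

\begin{theorem}[Solution of Problem \ref{prob}]\label{main}
Let $d\ge1$, $1\le p<\infty$, $2\le q\le\infty$, and let $w$ be a weight. The law process of every $X\in\X_q$ has finite $p$-variation for $\|\cdot\|_w$ if and only if
\begin{align}
\sup_{R\ge1}R^{d+\kappa(p,q)}w(R)&<\infty,&&\text{when }(p,q)\ne(1,2),\label{cond}\\
\int_{\R^d}|y|^4w(|y|)dy&<\infty,&&\text{when }(p,q)=(1,2).\label{cond2}
\end{align}
Suppose the condition fails, and let $e_1$ be the first coordinate vector. If $p\ge2$, then $X(t)=te_1$ is a counterexample. If $p\le2$, there is a counterexample $X(t)=e_1\int_0^t\sigma dB$, in the filtration of a one-dimensional Brownian motion, with $\sup_t\|\sigma(t)\|_{L^q(\Omega)}<\infty$.
\end{theorem}

\subsection{The condition is sufficient}

Let $X\in\X_q$ and $s<t$. Put $\nu=M(t)-M(s)$ and $\theta=\Gamma_{s,t}+\Sigma_{s,t}+a_{s,t}$. Since $\theta$ is additive over adjacent intervals, it is enough to show that $\|\nu\|_w^2\le C\theta^{2/p}$. By Taylor's formula, the martingale property and Theorem \ref{twovar},
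\begin{equation}\label{basic}
|\hat\nu(y)|\le|y|a_{s,t}+\tfrac12|y|^2\Sigma_{s,t}\le(1+|y|)^2\theta,\qquad\|\nu\|_{(1)}^2\le C\theta .
\end{equation}
We may assume $\theta>0$. The first bound settles the case $(p,q)=(1,2)$. In the other cases \eqref{cond} gives $\|\nu\|_w\le C\|\nu\|_{(\kappa)}$ with $\kappa=\kappa(p,q)$.

\medskip\noindent\emph{Case $p\ge2$.} Here $\kappa=2/p\le1$. We split the integral at $1+|y|=R$, for any $R>0$, and use $|\hat\nu|\le2$ on the outer part:
\[
\|\nu\|_{(\kappa)}^2\le R^{1-\kappa}\|\nu\|_{(1)}^2+CR^{-\kappa}.
\]
The choice $R=1/\theta$ gives $C\theta^{2/p}$.

\medskip\noindent\emph{Case $1\le p<2$, $q>2$.} With $z=2/p-1\in(0,1]$ we have $\kappa=(1-z)+z(2+q')$. By \eqref{l2}, $\|\nu\|_{(2+q')}\le C\theta$. H\"older's inequality gives
\[
\|\nu\|_{(\kappa)}^2\le\|\nu\|_{(1)}^{2(1-z)}\|\nu\|_{(2+q')}^{2z}\le C\theta^{1+z}=C\theta^{2/p}.
\]

\medskip\noindent\emph{Case $1<p<2$, $q=2$.} Here $\kappa=6/p-2\in(1,4)$. We split again, using the first bound of \eqref{basic} on the inner part and the second on the outer part:
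\[
\|\nu\|_{(\kappa)}^2\le CR^{4-\kappa}\theta^2+CR^{1-\kappa}\theta .
\]
The choice $R=\theta^{-1/3}$ gives $C\theta^{(2+\kappa)/3}=C\theta^{2/p}$.
\fproof

\subsection{The condition is necessary}

We first build a diffusion which keeps a fixed share of its mass in a layer made of $n$ small cells. The volatility is raised in one cell at a time, in cyclic order. Each visit rearranges a mass of order $1/n$, and because the active cell has small probability, the volatility stays bounded in $L^q$. We prescribe the densities and read off the volatility from the forward equation, as in Dupire \cite{D}.

\begin{proposition}\label{block}
There is an absolute constant $c_0>0$ with the following property. Let $2\le q\le\infty$, let $n\ge2$ be an integer, and put
\[
h=n^{-2/q'},\qquad\ell=nh\le1,\qquad\tau=h/n^2=h^{1+q'}.
\]
There are probability densities $\rho_n(t,\cdot)$, $0\le t\le1$, and a bounded Borel function $\sigma_n(t,x)$, Lipschitz in $x$ uniformly in $t$, such that:
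\begin{description}
\item[(i)] The solution of $dY=\sigma_n(t,Y)dB$ with initial density $\rho_n(0,\cdot)$ has density $\rho_n(t,\cdot)$ at time $t$, and $\|\sigma_n(t,Y(t))\|_{L^q(\Omega)}^2\le2$.
\item[(ii)] For every integer $i\ge0$ with $(i+1)\tau\le1$,
\[
|\hat\rho_n((i+1)\tau,\eta)-\hat\rho_n(i\tau,\eta)|\ge c_0\tau\ell\eta^2\qquad\text{if }\ \frac1{c_0\ell}\le|\eta|\le\frac1h .
\]
\item[(iii)] The density $\rho_n(0,\cdot)$ is the image of the standard normal law under an odd $C^1$ map $Q_n$ with $|Q_n'|\le2e^2$.
\end{description}
\end{proposition}

\dproof Let $\gamma_t$ be the centered normal density of variance $1+t$. For $t,x\in[0,1]$ we have $\frac16<\gamma_t(x)<\frac25$. Fix an even probability density $\chi\in C_c^\infty(-2,2)$ with $\chi\le1$, and $\chi\ge\frac14$ on $[-1,1]$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le\frac1{32}$ and $|\phi''|\le\frac1{32}$, and put $c_0=\frac14\int\phi$.

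For $0\le j<n$, the function $\phi_j(x)=\phi(x/h-j)$ is supported in the cell $I_j=(jh,(j+1)h)\subset[0,\ell]$. Let $j(t)$ be the residue of $\lfloor t/\tau\rfloor$ modulo $n$. Define
\[
\psi(t,x)=n\phi_{j(t)}(x)-\sum_{j=0}^{n-1}\phi_j(x),\qquad v(t,x)=\int_0^t\psi(u,x)du,
\]
and
\begin{equation}\label{rho}
\rho_n(t,x)=\tfrac12\gamma_t(x)+\frac1{2\ell}\chi\Big(\frac x\ell\Big)+\partial_{xx}v(t,x),\qquad
\sigma_n=\Big(\frac{\frac12\gamma_t+2\psi}{\rho_n}\Big)^{1/2}.
\end{equation}

\emph{Proof of (i).} The coefficient of $\phi_j$ in $v$ is $\int_0^t(n\one_{j(u)=j}-1)du$. It has period $n\tau$ and is bounded by $n\tau$ in absolute value. The cells are disjoint, so
\[
|\partial_{xx}v|\le\frac{n\tau}{32h^2}\one_{[0,\ell]}=\frac1{32\ell}\one_{[0,\ell]}.
\]
Therefore $\rho_n\ge\frac12\gamma_t$ on $\R$, $\int\rho_n\,dx=1$, and
\begin{equation}\label{layer}
\frac1{16\ell}\le\rho_n\le\frac1\ell\quad\text{on }[0,\ell].
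\end{equation}
The numerator in \eqref{rho} is positive, since $2\psi\ge-\frac1{16}\one_{[0,\ell]}$ and $\frac12\gamma_t>\frac1{12}$ on $[0,\ell]$. For fixed $n$, the function $\sigma_n^2$ is bounded above and away from zero, has a bounded $x$-derivative, and equals $1$ for $|x|\ge2$. Hence $\sigma_n$ is Lipschitz in $x$, uniformly in $t$. By construction,
\begin{equation}\label{fp}
\partial_t\rho_n=\partial_{xx}\big(\tfrac14\gamma_t+\psi\big)=\tfrac12\partial_{xx}(\sigma_n^2\rho_n).
\end{equation}
Lemma \ref{super} and uniqueness in law for Lipschitz equations identify the densities of $Y$.

Since $2\psi\le\frac n{16}\one_{I_{j(t)}}$, we get from \eqref{layer} that
\[
\sigma_n^2\le1+n\ell\,\one_{I_{j(t)}},\qquad\PP(Y(t)\in I_{j(t)})\le h/\ell=1/n .
\]
As $n\ell=n^{2/q}$, this gives $\|\sigma_n(t,Y(t))^2\|_{L^{q/2}(\Omega)}\le2$.

\medskip
\emph{Proof of (ii).} Let $0<|\eta|\le1/h$. Then
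\[
n|\hat\phi_j(\eta)|=\ell|\hat\phi(h\eta)|\ge\ell\cos(1)\int\phi\ge2c_0\ell .
\]
Summing a geometric series, we also have
\[
\Big|\sum_j\hat\phi_j(\eta)\Big|+\tfrac14\sup_t|\hat\gamma_t(\eta)|
\le\frac{h}{32|\sin(h\eta/2)|}+\tfrac14e^{-\eta^2/2}\le\frac1{|\eta|}.
\]
The index $j(t)$ is constant on $[i\tau,(i+1)\tau)$. By \eqref{fp}, the increment in (ii) is therefore at least $\tau\eta^2(2c_0\ell-1/|\eta|)$, which proves the claim.

\medskip
\emph{Proof of (iii).} The density $\rho_n(0,\cdot)$ is smooth, positive and even, because $v(0,\cdot)=0$. Let $Q_n$ be the increasing map which sends $\gamma_0$ to it. It is odd, and
\[
Q_n'(z)=\frac{\gamma_0(z)}{\rho_n(0,Q_n(z))}\le\frac{2\gamma_0(z)}{\gamma_0(Q_n(z))}.
\]
If $|Q_n(z)|\le2$, this is at most $2e^2$. If $Q_n(z)>2$, then $\int_z^\infty\gamma_0=\frac12\int_{Q_n(z)}^\infty\gamma_0$, so $z>Q_n(z)$ and $Q_n'(z)\le2$. The remaining case is symmetric.
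\fproof

\noindent{Proof of necessity in Theorem \ref{main}.}\quad
Write $\kappa=\kappa(p,q)$. We begin with two observations.

First, the set of $y$ with $\frac1{2h}\le y_1\le\frac1h$ and $|(y_2,\dots,y_d)|\le\frac1h$ has volume $ch^{-d}$ and lies in $\{|y|\le2/h\}$. So, for any signed measure $\nu$,
\begin{equation}\label{box}
|\hat\nu|\ge\varepsilon\ \text{ on }\{\tfrac1{2h}\le y_1\le\tfrac1h\}\quad\Longrightarrow\quad\|\nu\|_w^2\ge c\,\varepsilon^2h^{-d}w(2/h).
\end{equation}
Second, suppose \eqref{cond} fails, $h_n\downarrow0$, and $h_n/h_{n+1}$ is bounded. Since $w$ is nonincreasing,
\begin{equation}\label{limsup}
\limsup_{n\to\infty}h_n^{-d-\kappa}w(2/h_n)=\infty .
\end{equation}

\emph{Step 1: $p\ge2$.} Take $X(t)=te_1$ and the uniform partition of mesh $h=T/n$. Each increment satisfies \eqref{box} with $\varepsilon=2\sin\frac14$. The $p$-variation is thus at least
\[
cn\big(h^{-d}w(2/h)\big)^{p/2}=cT\big(h^{-d-2/p}w(2/h)\big)^{p/2}.
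\]
This is unbounded in $n$, by \eqref{limsup}.

\medskip
\emph{Step 2: large variation in a short time, for $p\le2$.} Let $Y_n$ be the diffusion of Proposition \ref{block}. For $0<t\le1$, let $P_n(t)$ be the $p$-variation of the law process of $Y_ne_1$ on $[0,t]$. We claim that
\begin{equation}\label{unbounded}
\sup_nP_n(t)=\infty\quad\text{for every }t\in(0,1].
\end{equation}
For large $n$, the interval $[0,t]$ contains at least $t/(2\tau)$ of the steps $[i\tau,(i+1)\tau]$.

Suppose $(p,q)\ne(1,2)$. If $n\ge2/c_0$, then $1/(c_0\ell)\le1/(2h)$. By (ii), each step satisfies \eqref{box} with $\varepsilon=c_0\tau\ell/(4h^2)=c_0/(4n)$. Since $n^{-2}=h^{q'}$ and $\tau=h^{1+q'}$, we get
\[
P_n(t)\ge ct\,h^{-1-q'}\big(h^{q'-d}w(2/h)\big)^{p/2}=ct\big(h^{-d-\kappa}w(2/h)\big)^{p/2},
\]
and \eqref{limsup} applies.

Suppose $(p,q)=(1,2)$. Then $h=1/n$ and $\ell=1$, and (ii) gives
\[
P_n(t)\ge ct\Big(\int_{1/c_0\le|y_1|\le n}y_1^4\,w(|y|)dy\Big)^{1/2}.
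\]
As \eqref{cond2} fails, $\int y_1^4w(|y|)dy=\infty$ by rotation invariance. The region $|y_1|<1/c_0$ contributes a finite amount. So \eqref{unbounded} holds here too.

\medskip
\emph{Step 3: a single martingale.} Put $t_0=T/3$. Choose disjoint closed intervals $J_k\subset[2t_0,T]$, $k\ge1$, of lengths $|J_k|\in(0,1]$. By \eqref{unbounded}, choose $n_k$ with $2^{-kp}P_{n_k}(|J_k|)\ge k$. Let $L$ be a function of $B(t_0)$ with $\PP(L=k)=2^{-k}$, and let $\zeta=(B(2t_0)-B(t_0))/\sqrt{t_0}$. In the Brownian filtration, define
\[
Y(t)=\E[Q_{n_L}(\zeta)|\F_t];\quad0\le t\le2t_0.
\]
By (iii), $Y=0$ on $[0,t_0]$. On $[t_0,2t_0]$ its It\^o integrand is $t_0^{-1/2}\E[Q_{n_L}'(\zeta)|\F_t]$, which is bounded. Given $L=k$, the variable $Y(2t_0)$ has density $\rho_{n_k}(0,\cdot)$.

After time $2t_0$, on the event $\{L=k\}$, let
\[
dY(t)=\one_{J_k}(t)\,\sigma_{n_k}(t-\min J_k,Y(t))\,dB(t).
\]
By (i), $Y=\int_0^\cdot\sigma dB$ with $\sup_t\|\sigma(t)\|_{L^q(\Omega)}<\infty$. During $J_k$ the process moves only on $\{L=k\}$. The increments of its law there are thus $2^{-k}$ times those of the law of $Y_{n_k}$. Hence the law process of $X=Ye_1$ has $p$-variation at least $k$, for every $k$.
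\fproof

These counterexamples are degenerate, and for $d\ge2$ we make no claim of optimality among uniformly elliptic processes. On the line, ellipticity improves neither the exponent $2$ in Theorem \ref{twovar} nor the space $\M^{(3)}=H^{-2}(\R)$ in Theorem \ref{length} with $q=\infty$. This is shown by a Weierstrass-type series.

\begin{proposition}\label{elliptic}
Let $d=1$ and $\varepsilon>0$. There are a continuous function $\sigma(t,x)$ with $|\sigma-1|\le\varepsilon$ and a weak solution of $dX=\sigma(t,X)dB$ on $[0,1]$, with standard normal initial law, whose law process
\begin{description}
\item[(i)] is nowhere differentiable in $\M^{(\kappa)}$, for every $0<\kappa<3$;
\item[(ii)] has infinite $p$-variation in $\M^{(1)}$, for every $p<2$.
\end{description}
\end{proposition}

\dproof With $\gamma_t,\chi$ as above and $\varepsilon_0>0$, put
\[
v(t,x)=\varepsilon_0\chi(x)\sum_{k\ge1}k^{-2}4^{-k}\cos(2^kx)\sin(4^kt).
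\]
Then $\partial_tv$ and $\partial_{xx}v$ are continuous, bounded by $C\varepsilon_0$, and zero for $|x|\ge2$. Let
\[
\rho=\gamma_t+\partial_{xx}v,\qquad\sigma=\big((\gamma_t+2\partial_tv)/\rho\big)^{1/2}.
\]
For small $\varepsilon_0$, $\rho(t,\cdot)$ is a probability density, $|\sigma-1|\le\varepsilon$, and $\partial_t\rho=\frac12\partial_{xx}(\sigma^2\rho)$. Lemma \ref{super} provides $X$.

Take $f\in C_c^\infty(\R)$ equal to $1$ on $[-2,2]$, and let $f_k(x)=f(x)\cos(2^kx)$. With $\alpha=(1+\kappa)/2$ we have $\|f_k\|_{H^\alpha}\le C2^{k\alpha}$. Integrating by parts, $\int f_k\,\partial_{xx}v\,dx=-4^k\int v\cos(2^kx)dx$. The Fourier transforms of $\chi$ and $f\gamma_t$ decay rapidly, and $|2^k\pm2^j|\ge2^{k-1}$ for $j\ne k$. So, uniformly in $t$,
\[
\int f_k\,\rho(t,\cdot)\,dx=-\tfrac12\varepsilon_0k^{-2}\sin(4^kt)+O(2^{-k}).
\]
For large $k$ it follows that
\[
|\sin(4^kt)-\sin(4^ks)|\ge1\quad\Longrightarrow\quad\|M(t)-M(s)\|_{(\kappa)}\ge ck^{-2}2^{-k\alpha}.
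\]
Every $t$ has such an $s$ within distance $2\pi4^{-k}$. Since $\alpha<2$, the difference quotients at $t$ are unbounded, which proves (i). For $\kappa=1$, partitioning at the multiples of $\frac\pi24^{-k}$ gives a sum of at least $c4^k(k^{-2}2^{-k})^p$, which proves (ii).
\fproof

\section{Application to singular control and reflected BSDEs}

Our estimates use no structure of the coefficients. They therefore apply to any solution of \eqref{state} that is sufficiently integrable. They also apply to the reflected advanced mean-field BSDEs of \cite{ABOP}, whose solutions satisfy
\begin{equation}\label{bsde}
dY(t)=-F(t)dt-dK(t)+Z(t)dB(t),
\end{equation}
where $F(t)$ is the driver evaluated along the solution and $K$ is nondecreasing. A jump of $\xi$ or $K$ at time $0$ is absorbed in the initial value.

\begin{corollary}
Let $d=1$. Let $M$ be the law process of a solution $X$ of \eqref{state} with
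\[
\E\Big[|X(0)|+\int_0^T(|b|+\sigma^2)dt+\int_0^T|\lambda|d\xi\Big]<\infty,
\]
or of a solution $Y$ of \eqref{bsde} with $\E[|Y(0)|+\int_0^T(|F|+Z^2)dt+K(T)-K(0)]<\infty$.
\begin{description}
\item[(i)] The curve $M$ has finite $2$-variation for the norm \eqref{abopnorm}.
\item[(ii)] For a delay $\delta\in(0,T)$, the memory segment $M_t=\{M(t-u)\}_{0\le u\le\delta}$ is $\frac12$-H\"older in $L^2(0,\delta;\M^{(1)})$, even if $\xi$ or $K$ jumps:
\[
\int_0^\delta\|M(t-u)-M(s-u)\|_{(1)}^2du\le\pi\,\Gamma_{0,T}\,(t-s);\quad\delta\le s\le t\le T.
\]
\item[(iii)] In the case \eqref{state} with bounded $\sigma$, the curve $M$ has finite length for the weight $(1+|y|)^{-4}$. If also $t\mapsto\E\int_0^t|\lambda|d\xi$ is absolutely continuous, then $M'(t)$ exists in this norm for a.a.\ $t$, and $M(t)=M(0)+\int_0^tM'(u)du$.
\end{description}
\end{corollary}

\dproof Both processes belong to $\X_2$, so (i) is Theorem \ref{twovar}. By \eqref{two}, the integral in (ii) is at most
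\[
\pi\int_0^\delta\big(\Gamma(t-u)-\Gamma(s-u)\big)du=\pi\int_s^t\big(\Gamma(z)-\Gamma(z-\delta)\big)dz\le\pi\,\Gamma_{0,T}(t-s).
\]
Part (iii) is Theorem \ref{length} with $q=\infty$, since an absolutely continuous curve in a Hilbert space is the integral of its derivative.
\fproof

Part (iii) is a valid form of \cite[Lemma 2.4]{ABOP} with a polynomial weight. By Theorem \ref{main}, it fails for every weight which is not $O(|y|^{-4})$.

\subsection{A chain rule on the critical space}

Let $d\ge1$, $2<q\le\infty$ and $X\in\X_q$. Assume now that $N=\int_0^\cdot\sigma dB$, where $B$ is a Brownian motion of any finite dimension. Then $\varsigma=|\sigma|$, the Hilbert--Schmidt norm. Put $\alpha=(d+2+q')/2$, so that $\M^{(2+q')}=H^{-\alpha}$. Its dual $H^\alpha$ embeds in $C_b^1(\R^d)$, but not in $C^2(\R^d)$.

Let $A^c$ be the continuous part of $A$, and let $\mathcal J$ be the countable set of $t\in(0,T]$ with $\PP(A(t)\ne A(t^-))>0$. For a.a.\ $t$, define a tempered distribution $D(t)$ by
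\begin{equation}\label{D}
\langle f,D(t)\rangle=\tfrac12\E\big[\operatorname{tr}\big(\sigma\sigma^\top(t)\nabla^2f(X(t))\big)\big];\quad f\in\mathcal S(\R^d).
\end{equation}

\begin{theorem}[Chain rule]\label{chain}
Under these assumptions the following hold.
\begin{description}
\item[(i)] For a.a.\ $t$ we have $D(t)\in H^{-\alpha}$ and
\[
\|D(t)\|_{(2+q')}\le C\,\Sigma'(t)^{q'/2}\,\Gamma'(t)^{1-q'/2}.
\]
In particular $D\in L^1(0,T;H^{-\alpha})$, and \eqref{D} extends by continuity to $f\in H^\alpha$.
\item[(ii)] Let $\Phi:H^{-\alpha}\to\R$ be continuously Fr\'echet differentiable, and put $\varphi_t=\nabla_m\Phi(M(t))\in H^\alpha$. Then
\begin{align*}
\Phi(M(T))-\Phi(M(0))&=\int_0^T\langle\varphi_t,D(t)\rangle dt+\E\int_0^T\nabla\varphi_t(X(t))\cdot dA^c(t)\\
&\quad+\E\sum_{t\in(0,T]\setminus\mathcal J}\big\{\varphi_t(X(t))-\varphi_t(X(t^-))\big\}\\
&\quad+\sum_{t\in\mathcal J}\big\{\Phi(M(t))-\Phi(M(t^-))\big\}.
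\end{align*}
\end{description}
\end{theorem}

\dproof (i) Let $\nu_\varepsilon=\Law(X(t)+N(t+\varepsilon)-N(t))-M(t)$. By It\^o's formula,
\[
\frac{\hat\nu_\varepsilon(y)}\varepsilon=-\frac1{2\varepsilon}\int_t^{t+\varepsilon}\E\big[|\sigma(u)^\top y|^2e^{-iy\cdot(X(t)+N(u)-N(t))}\big]du .
\]
Almost every $t$ is a Lebesgue point of $u\mapsto\sigma\sigma^\top(u)\in L^1(\Omega)$ and a point of differentiability of the monotone functions $\Sigma$ and $\Gamma$. At such a $t$, the continuity of $N$ shows that the right side tends to $\widehat{D(t)}(y)$ for every $y$. The bound follows from \eqref{l1} and Fatou's lemma. It is at most $C(\Sigma'+\Gamma')$, which is integrable.

\medskip
(ii) For a bounded Borel map $f:(0,T]\to H^\alpha$, put
\[
\Lambda(f)=\int_0^T\langle f_t,D(t)\rangle dt+\E\int_0^T\nabla f_t(X(t))\cdot dA^c(t)+\E\sum_{0<t\le T}\big\{f_t(X(t))-f_t(X(t^-))\big\}.
\]
Since $H^\alpha\subset C_b^1$, and $X$ and $A$ have the same jumps,
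\begin{equation}\label{dom}
|\Lambda(f)|\le C\int_{(0,T]}\|f_t\|_{H^\alpha}\,m(dt),\qquad m(dt):=\|D(t)\|_{(2+q')}dt+da(t).
\end{equation}
The measure $m$ is finite by (i), and its set of atoms is $\mathcal J$. For $f\in\mathcal S(\R^d)$, It\^o's formula gives
\begin{equation}\label{lin}
\langle f,M(t)-M(s)\rangle=\Lambda(f\one_{(s,t]}).
\end{equation}
By \eqref{dom} and density this holds for all $f\in H^\alpha$. Hence $\|M(t)-M(s)\|_{(2+q')}\le Cm((s,t])$. So $M$ is c\`adl\`ag in $H^{-\alpha}$ and continuous outside $\mathcal J$, and $M(t^-)=\Law(X(t^-))$.

Given a partition $\Pi=(t_i)$ of $[0,T]$, define
\[
f_t^\Pi=\int_0^1\nabla_m\Phi\big((1-z)M(t_i)+zM(t_{i+1})\big)dz;\quad t\in(t_i,t_{i+1}].
\]
By \eqref{lin} and telescoping, $\Phi(M(T))-\Phi(M(0))=\Lambda(f^\Pi)$. As the mesh tends to zero, $f_t^\Pi$ converges in $H^\alpha$, for every $t$, to
\[
\bar f_t=\int_0^1\nabla_m\Phi\big((1-z)M(t^-)+zM(t)\big)dz .
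\]
The convergence is bounded, because the closed convex hull of the range of a c\`adl\`ag curve is compact. By \eqref{dom} and dominated convergence, $\Phi(M(T))-\Phi(M(0))=\Lambda(\bar f)$.

Outside $\mathcal J$ we have $\bar f_t=\varphi_t$. The countable set $\mathcal J$ is negligible for $dt$ and $dA^c$, and each $t\in\mathcal J$ contributes to the sum in $\Lambda(\bar f)$ the amount
\[
\langle\bar f_t,M(t)-M(t^-)\rangle=\Phi(M(t))-\Phi(M(t^-)).
\]
This is the stated formula.
\fproof

\end{document}
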